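\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tan}{Tan}

\title{Poisson Networks and the Manifold Hypothesis\\ as a Consequence of Transferability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weights of a graph neural network (GNN) can be reused on a graph of any size, and graphon and manifold models give sufficient conditions for doing so safely. We study the converse question for $k$-nearest neighbor graphs built on samples from an arbitrary atomless distribution in $\R^D$. We prove that, at almost every point where GNN outputs stabilize as the number of nodes grows, their limit is a GNN on a Poisson process in a Euclidean space of integer dimension. When edge weights decrease with rank, we also characterize the distributions on which GNNs transfer: all their blow-ups must be planes or, in dimension one, helices. For distributions whose mass scales with an exponent other than one, transferability is therefore equivalent to the manifold hypothesis.
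\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) process network data with local filters whose coefficients are the same at every node. A model trained on a small graph can thus be run on a large one, and it is called \textit{transferable} if its behavior survives the change. \citet{ruiz20} asked for which graphs this happens, and proved that it does for dense graphs obtained from a common graphon.

Many graphs used in practice are of another kind. They are built from data by joining each item to the $k$ items most similar to it. The recommendation experiment of \citet{ruiz20} is an example: every user is joined to 40 others, the prediction is read at one fixed user, and the number of users is varied. The graphon limit of such graphs is zero, so graphons cannot explain the transferability that is observed on them.

The usual remedy is to adopt the \textit{manifold hypothesis}, that is, to assume that the data lie on a smooth manifold. This assumption might appear to be a technical convenience. A nearest neighbor graph records no distances, so it is unchanged when the data are rescaled. One could then expect any distribution with statistically self-similar structure, of any real dimension, to produce a limit object of its own. The main results of this paper (Theorems \ref{thm:limit} and \ref{thm:transfer}) show that this expectation is wrong.

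\medskip\noindent
\textbf{Theorem} (transferability and manifolds, informal) Consider nearest neighbor graphs on samples from an atomless distribution. At almost every point where GNNs are transferable, their limit is a GNN on a Poisson process in $\R^m$ for an integer $m$. Suppose further that edge weights decrease with rank and that small balls of radius $s$ have mass of order $s^\alpha$, with $\alpha\neq1$. Then GNNs are transferable almost everywhere if and only if $\alpha$ is an integer and the data lie on countably many $\alpha$-dimensional $C^1$ manifolds.
\medskip

The first statement classifies the limit architectures of these sparse graphs, which we call \textit{Poisson networks}. Its proof rests on a rigidity result of independent interest. It extracts an integer dimension and a tangent plane from two unweighted graph statistics, the number of mutual neighbors of a node and the sizes of its $j$-hop neighborhoods. The second statement says that, in this setting, a theory of transferability cannot dispense with manifolds. The exception at $\alpha=1$ comes from helices, which no ranking of distances can distinguish from lines.

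Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} fixes definitions. Poisson networks are the subject of Section \ref{sec:poisson}, and the characterization of transferability is given in Section \ref{sec:transfer}. Section \ref{sec:examples} works out two examples and Section \ref{sec:conc} concludes. The proofs follow the references.

\section{Related Work}\label{sec:related}

The graphon analysis of \citet{ruiz20} has counterparts for random graphs and for wider classes of filters \citep{keriven20,ruiz23,maskey23}, for manifolds and other latent spaces \citep{levie21,wang23}, and for graphops \citep{le23}. General frameworks are given by \citet{levin25} and \citet{keriven26}. These works start from a limit space and study models on it. For bounded degree graphs, the role of the distribution of local neighborhoods is well understood \citep{yehudai21,ali23}. We determine which such distributions can be limits of nearest neighbor graphs, and which data produce them.

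The closest probabilistic work is that of \citet{penrose13}, who obtain Poisson limits for nearest neighbor statistics of samples from a manifold. The sufficiency half of Theorem \ref{thm:transfer} follows their principle, and our contribution is the converse. Nearest neighbor distances of particular fractal distributions are analyzed by \citet{cutler90}. We also use the known idea that random node features let GNNs recognize neighborhoods \citep{sato21,abboud21}.

In geometric measure theory, \citet{marstrand64} and \citet{preiss87} proved that if $s^{-\alpha}\mu(B(u,s))$ has a positive finite limit almost everywhere, then $\alpha$ is an integer and $\mu$ is rectifiable. \citet{mattila05} studied measures with unique tangents. We borrow the method of tangent measures from this literature, and a Gaussian smoothing argument from \citet{kirchheim02}. The hypotheses of those theorems involve distances, which our graphs do not record. The second example of Section \ref{sec:examples} is transferable and satisfies neither hypothesis. Ordinal embedding \citep{kleindessner14,arias17} does use rankings alone, but assumes that they come from a Euclidean domain. Helices are the finite-dimensional screw lines of \citet{vonneumann41}.

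\section{Preliminary Definitions}\label{sec:prelim}

Throughout, $\mu$ is a Borel probability measure on $\R^D$ without atoms. We write $B(u,s)$ and $B^\circ(u,s)$ for closed and open Euclidean balls.

\subsection{Graph neural networks on nearest neighbor graphs}

Place node $0$ at a query point $u_0=u$, and nodes $1,\dots,n$ at independent samples $u_1,\dots,u_n$ from $\mu$. Each node $i$ lists all nodes by increasing distance, itself first, breaking ties uniformly at random. Let $N_l(i)$ be the node in position $l$, so that $N_0(i)=i$. Ranking by correlation is the special case in which the data are centered and normalized.

Fix positive weights $a_1,a_2,\dots$ once and for all. For $k\le n$, the $k$-nearest neighbor ($k$NN) graph has an edge of weight $a_l$ from $i$ to $N_l(i)$ for $1\le l\le k$. Its shift operator is
\begin{equation}\label{eq:gso}
[\bS\bx]_i=\sum_{l=1}^k a_l\,[\bx]_{N_l(i)} .
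\end{equation}
The choice $a_l=1$ gives the unweighted $k$NN graph. We call the graph \textit{rank-weighted} if $a_1>a_2>\cdots$. As in \citet{ruiz20}, a GNN is a finite composition of layers
\begin{equation}\label{eq:gnn}
\bx_\ell^f=\rho\Big(\sum_{g=1}^{F_{\ell-1}}\sum_{p=0}^{K-1}h_{\ell p}^{fg}\,\bS^p\bx_{\ell-1}^g\Big),\qquad 1\le f\le F_\ell .
\end{equation}
Here $\rho$ is the ReLU and the last layer has one feature. We count $k$ among the hyperparameters of the GNN, so it does not change with $n$.

A \textit{signal model} is a bounded Borel map $X:\R^D\times[0,1]\to\R^{F_0}$ that is continuous in its first argument. Node $i$ receives the input $X(u_i,\xi_i)$, where the noise variables $\xi_i$ are uniform on $[0,1]$, independent of each other and of the graph. We denote the output at node $0$ by $y_n(u)$ and its mean by $Y_n(u)$. Both are bounded uniformly in $n$ and $u$.

\begin{definition}
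GNNs are \textit{transferable at $u$} if $|Y_{n_1}(u)-Y_{n_2}(u)|\to0$ as $n_1,n_2\to\infty$, for every GNN and every signal model.
\end{definition}

No rate is required, and no limit object is postulated.

\subsection{Tangent measures}

Let $T_{u,s}(z)=(z-u)/s$, and let $T_{u,s}\mu$ be the image of $\mu$ under this map. Convergence of Radon measures is always tested against continuous functions of compact support. A \textit{tangent measure} of $\mu$ at $u$ is a nonzero Radon measure of the form $\lim_j c_jT_{u,s_j}\mu$, with $c_j>0$ and $s_j\to0$. Their set is $\Tan(\mu,u)$. A measure is \textit{$m$-flat} if it is a positive multiple of Lebesgue measure on an $m$-dimensional linear subspace.

By a \textit{helix} we mean a curve congruent to
\begin{equation}\label{eq:helix}
\phi(\tau)=(b_0\tau,\ b_1\cos\omega_1\tau,\ b_1\sin\omega_1\tau,\ \dots,\ b_J\cos\omega_J\tau,\ b_J\sin\omega_J\tau,\ 0,\dots,0),\qquad \tau\in\R,
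\end{equation}
with $b_0>0$ and with $|\phi(\tau)-\phi(0)|$ strictly increasing for $\tau\ge0$. Lines are the case $J=0$. A \textit{model measure of dimension $m$} is a positive multiple of Lebesgue measure on an affine $m$-plane if $m\ge2$, and of arc length on a helix if $m=1$.

\begin{definition}
The measure $\mu$ is \textit{rank-flat of dimension $m$ at $u$} if $\Tan(\mu,u)$ is nonempty and consists of model measures of dimension $m$ whose supports contain the origin.
\end{definition}

\section{Poisson Networks}\label{sec:poisson}

Take a Poisson process of unit intensity in $\R^m$ and add a node at the origin. Define $\bS$ on this infinite point set by \eqref{eq:gso}, and give node $i$ the input $X(u,\xi_i)$. The layers \eqref{eq:gnn} then define the \textit{Poisson network} of dimension $m$. We denote its output at the origin by $y^{(m)}(u)$. It has the same coefficients as the GNN, and it depends on the geometry of the data only through $m$. Our first theorem says that there are no other limit architectures.

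\begin{theorem}[Classification of limits]\label{thm:limit}
Let the weights $a_l$ be arbitrary positive numbers. For $\mu$-almost every $u$ at which GNNs are transferable, there is an integer $m\in\{1,\dots,D\}$ such that $\mu$ has an $m$-flat tangent measure at $u$ and
\[
y_n(u)\longrightarrow y^{(m)}(u)\quad\text{in distribution}
\]
for every GNN and every signal model.
\end{theorem}

Dense graphs have an infinite-dimensional family of limits, one for each graphon. By Theorem \ref{thm:limit}, nearest neighbor graphs in $\R^D$ have at most $D$ at a typical point. Transferability across sizes thus brings with it transferability across data sets: two query points with the same $m$ and the same local law of the signal have the same limiting outputs.

The difficulty in the proof is that each node chooses its own radius, and the graph never compares the radii of different nodes. We first show that, in a blow-up of $\mu$, the neighbor relation is symmetric. We then show that optimal multi-hop paths can be taken to have steps of equal length. A volume growth argument converts this into equality of all the radii, from which flatness follows.

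\section{Transferability of Graph Neural Networks}\label{sec:transfer}

Theorem \ref{thm:limit} produces one flat blow-up. On rank-weighted graphs we can determine all of them, which gives a necessary and sufficient condition.

\begin{theorem}[Characterization of transferability]\label{thm:transfer}
\textup{(a)} Suppose that $\mu$ is rank-flat of dimension $m$ at $u$. Then, for any positive weights, GNNs are transferable at $u$ with limit $y^{(m)}(u)$. Moreover,
\begin{equation}\label{eq:dim}
\lim_{s\to0}\frac{\log\mu(B(u,s))}{\log s}=m .
\end{equation}
\textup{(b)} On rank-weighted graphs, $\mu$ is rank-flat at $\mu$-almost every point at which GNNs are transferable.
\end{theorem}

The dimension may vary from point to point, and the tangent planes may rotate as the scale changes. Under a two-sided bound on the mass of balls, the infinitesimal condition becomes the manifold hypothesis itself.

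\begin{corollary}[Manifold hypothesis]\label{cor:manifold}
Let $\alpha>0$, $\alpha\ne1$, and suppose that for $\mu$-almost every $u$
\begin{equation}\label{eq:density}
0<\liminf_{s\to0}s^{-\alpha}\mu(B(u,s))\le\limsup_{s\to0}s^{-\alpha}\mu(B(u,s))<\infty .
\end{equation}
GNNs on rank-weighted graphs are transferable $\mu$-almost everywhere if and only if $\alpha$ is an integer and $\mu$ is carried by countably many $\alpha$-dimensional $C^1$ submanifolds of $\R^D$.
\end{corollary}

The theorems of \citet{ruiz20} measure the transfer error in $L_2$, which is a weaker requirement than transferability at almost every point. The classification persists in that norm under a doubling assumption, which holds in particular under \eqref{eq:density}.

\begin{theorem}[Transferability in $L_2$]\label{thm:l2}
Let the weights be arbitrary positive numbers, and let $\limsup_{s\to0}\mu(B(u,2s))/\mu(B(u,s))<\infty$ for $\mu$-almost every $u$. Suppose that $\|Y_{n_1}-Y_{n_2}\|_{L_2(\mu)}\to0$ as $n_1,n_2\to\infty$ for every GNN and signal model. Then there are integers $m(u)\ge1$ such that $\mu$ has an $m(u)$-flat tangent measure at almost every $u$, and the $L_2$ limit of every $Y_n$ is $u\mapsto\E\,y^{(m(u))}(u)$.
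\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{Self-similar data}

The natural measures on the middle-thirds Cantor set and on the Sierpi\'nski triangle satisfy \eqref{eq:density} with $\alpha=\log2/\log3$ and $\alpha=\log3/\log2$. Under \eqref{eq:density}, every tangent measure gives $B(0,s)$ mass comparable to $s^\alpha$ for all $s>0$, so none is flat when $\alpha$ is not an integer. By Theorems \ref{thm:limit} and \ref{thm:l2}, transferability fails almost everywhere and in $L_2$, already on unweighted graphs. For each such measure there are one GNN, one signal model and one $\varepsilon>0$ such that every sufficiently large size $n_1$ has a larger size $n_2$ with $\|Y_{n_1}-Y_{n_2}\|_{L_2(\mu)}\ge\varepsilon$.

\subsection{A coiled coil}

We show that helices cannot be removed from Theorem \ref{thm:transfer}. Let $G(x)=(1+2(1-\cos x)/x^2)^{1/2}$ and $\gamma_0(t)=(t,0,0)$ for $t\in[0,1]$. Given a smooth bi-Lipschitz curve $\gamma_{j-1}$ in $\R^3$ with a smooth orthonormal normal frame $e_1,e_2$, set
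\[
\gamma_j(t)=\gamma_{j-1}(t)+\omega_j^{-1}|\gamma_{j-1}'(t)|\big(e_1(t)\cos\omega_jt+e_2(t)\sin\omega_jt\big).
\]
As $\omega_j\to\infty$ we have, uniformly in $t\ne t'$,
\[
A_j(t,t'):=\frac{|\gamma_j(t)-\gamma_j(t')|}{G(\omega_j|t-t'|)\,|\gamma_{j-1}(t)-\gamma_{j-1}(t')|}=1+O(\omega_j^{-1/2}).
\]
For $|t-t'|\le\omega_j^{-1/2}$ this follows by freezing $\gamma'_{j-1},e_1,e_2$ at $t$, and otherwise from $\gamma_j-\gamma_{j-1}=O(\omega_j^{-1})$. Each $A_j$ extends continuously to the diagonal. Choose the $\omega_j$ so that $|\log A_j|\le2^{-j}$, $|\gamma_j-\gamma_{j-1}|\le2^{-j}$, and the ratios $\omega_{j+1}/\omega_j$ are large and tend to infinity. The limit curve satisfies
\[
|\gamma(t)-\gamma(t')|=A(t,t')\,g(|t-t'|),\qquad g(\tau)=\tau\prod_jG(\omega_j\tau),
\]
where $A=\prod_jA_j$ is continuous and positive.

The function $\eta(x)=xG'(x)/G(x)$ is $O(\min(x,1/x))$, and $1+\eta(x)=x(x+\sin x)/(x^2+2-2\cos x)$ is bounded below by a positive constant. If the ratios $\omega_{j+1}/\omega_j$ are large enough, then $\tau g'(\tau)/g(\tau)=1+\sum_j\eta(\omega_j\tau)\ge c>0$. Hence $g(\theta\tau)\ge\theta^cg(\tau)$ for $\theta\ge1$.

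Let $\mu$ be the image of Lebesgue measure under $\gamma$, and let $u=\gamma(t_0)$ with $0<t_0<1$. Near $t_0$, two parameter distances that differ by a fixed factor are ordered in the same way as the corresponding distances in $\R^3$. So, with probability tending to one, any fixed neighborhood of node $0$ is the same as for the parameters on the line. GNNs are therefore transferable at $u$ with limit $y^{(1)}(u)$.

On the other hand, $\mu(B(u,A(t_0,t_0)g(\tau)))\sim2\tau$ as $\tau\to0$, and $g(x/\omega_j)/g(1/\omega_j)\to xG(x)/G(1)$. Thus some tangent measure at $u$ gives mass $2x$ to $B(0,xG(x)/G(1))$ for all $x>0$. It is not flat.

\section{Conclusions}\label{sec:conc}

Transferability on nearest neighbor graphs is a rigid property. Its only limits are Poisson networks of integer dimension, and on rank-weighted graphs it holds, up to a null set, exactly where the data are infinitesimally planar or helical.

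The necessity statements use all values of $k$ and allow noisy inputs. We have not treated graphs symmetrized by adding reverse edges. We also do not know whether Theorem \ref{thm:transfer}(b) holds for unweighted graphs, as Theorem \ref{thm:limit} does. Another open question is whether a polynomial rate of transfer can replace \eqref{eq:density} in Corollary \ref{cor:manifold}.

\section*{Broader Impact}

This work is theoretical. It shows that a model validated on one similarity graph need not behave in the same way on a larger one, even when both are large and their data come from the same distribution. Systems built on such graphs may need to be validated again as they grow.

\section*{Proof of Theorem \ref{thm:limit}}

We use the following published facts, in which $\nu$ is a Radon measure on $\R^D$. It is called \textit{uniformly distributed} if $\nu(B(x,s))$ does not depend on $x\in\supp\nu$.
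\begin{itemize}
\item[(F1)] For a Borel set $C$ and $\nu$-a.e.\ $x\in C$, we have $\nu(B(x,s)\setminus C)=o(\nu(B(x,s)))$ as $s\to0$. At such a \textit{density point}, restricting $\nu$ to $C$ does not change the limit of any convergent blow-up. Also, $\liminf_{s\to0}s^{-D}\nu(B(x,s))>0$ for $\nu$-a.e.\ $x$ \citep[Chapter 2]{mattila95}.
\item[(F2)] For $\nu$-a.e.\ $x$, the set $\Tan(\nu,x)$ is nonempty, and it contains $\Tan(\nu',z)$ whenever $\nu'\in\Tan(\nu,x)$ and $z\in\supp\nu'$ (\citealp[Theorems 2.5 and 2.12]{preiss87}; \citealp[Theorem 14.16]{mattila95}).
\item[(F3)] There is a constant $\gamma_D$ such that $k$NN graphs on distinct points of $\R^D$ have in-degrees at most $\gamma_Dk$, and $\mu\{u:\mu(B(u,|u-z|))\le t\}\le\gamma_Dt$ for all $z$ and $t>0$ (\citealp{stone77}; \citealp[Chapters 5 and 11]{dgl96}).
\item[(F4)] Two uniformly distributed measures with the same support are proportional \citep[Theorem 3.4]{mattila95}.
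\item[(F5)] If \eqref{eq:density} holds a.e.\ for an integer $\alpha$, then $\mu$ is carried by countably many $\alpha$-dimensional $C^1$ submanifolds if and only if all its tangent measures at $\mu$-a.e.\ point are $\alpha$-flat \citep[Theorem 16.7]{mattila95}.
\end{itemize}

\subsection*{From GNN outputs to neighborhood statistics}

The \textit{$h$-neighborhood} of a node consists of the nodes reachable from it in at most $h$ steps, with the weighted edges that leave the nodes reachable in fewer than $h$ steps. For given $k$ and $h$ there are finitely many of these up to rooted isomorphism. The \textit{profile} $P_n(u)\in[0,1]^{\mathbb N}$ lists their probabilities at node $0$ for all $k$ and $h$, with the entries for $k>n$ set to zero. Profiles converge entrywise, and $d$ is a bounded metric for this convergence. We write $P^m$ for the profile of the Poisson process in $\R^m$, which does not depend on its intensity.

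If $B(u,\delta)$ contains $k+1$ nodes, then every node in $B(u,s)$ has its $k$ neighbors in $B(u,2s+\delta)$. Hence, for $u\in\supp\mu$ and fixed $k,h$, the $h$-neighborhood of node $0$ shrinks to $u$ in probability.

\begin{proposition}\label{prop:profile}
\textup{(a)} Let $u\in\supp\mu$. If $P_n(u)$ converges along a sequence, then every $y_n(u)$ converges in distribution along that sequence. If the limit profile is $P^m$, the limit is $y^{(m)}(u)$.

\textup{(b)} For every entry of the profile and every $\varepsilon>0$, there are a GNN and a signal model such that $Y_n(u)$ is within $\varepsilon$ of that entry for all $u$ and all $n\ge k$.
\end{proposition}
\begin{proof}
(a) For some $h$, the output is a continuous function of the inputs on the $h$-neighborhood, and this function depends only on its isomorphism class. The neighborhood shrinks to $u$, so replacing $X(u_i,\xi_i)$ by $X(u,\xi_i)$ changes the output by $o(1)$ in probability. After this replacement, the law of the output is a finite mixture of fixed laws whose weights are entries of $P_n(u)$.

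(b) Give node $i$ the color $\lceil M\xi_i\rceil$. Take as inputs the constant $1$ and the indicators of the $M$ colors. Define the depth-$0$ view of a node to be its color. Its depth-$(j+1)$ view consists of its color and its entries of the vectors $\bS\mathbf e_\theta$, where $\mathbf e_\theta$ is the indicator of having depth-$j$ view $\theta$.

Views take finitely many values, and nodewise ReLU layers with a constant feature can evaluate any indicator function on a finite set. So a GNN can compute the indicator of any set of depth-$h$ views. With probability at least $1-(k+1)^{2h}/M$, the nodes in the $h$-neighborhood have distinct colors. In that case each view lists the views of the neighbors together with the weights of the edges to them, and the colors identify the nodes. The depth-$h$ view of node $0$ then determines the neighborhood. Take $M$ large.
\end{proof}

Thus GNNs are transferable at $u\in\supp\mu$ exactly when $P_n(u)$ converges.

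Call a node \textit{$k$-confined} if at most $1.2k$ nodes, itself included, are reachable from it in the $k$NN graph. This is a property of its $2k$-neighborhood, so a limit profile $P$ assigns it a probability $p_k$. We call $P$ \textit{nondegenerate} if $p_k$ does not tend to $1$ as $k\to\infty$.

\begin{proposition}\label{prop:nondeg}
Suppose that, along a fixed sequence of sizes, $P_n(u)\to P(u)$ for all $u$ in a Borel set $E$. Then $P(u)$ is nondegenerate for $\mu$-a.e.\ $u\in E$.
\end{proposition}
\begin{proof}
Choose $I$ with $(3/2)^I\ge3\gamma_D$, let $k$ be a multiple of $2^I$, and put $k_i=(3/2)^ik$. A nonempty set of nodes is \textit{$k_i$-closed} if no edge of the $k_i$NN graph leaves it. Such a set has more than $k_i$ nodes, and distinct minimal ones are disjoint.

Call a node $o$ \textit{special} if it is $k_i$-confined for $0\le i\le I$. Let $C_0\subset\dots\subset C_I$ be the sets reachable from $o$ in these graphs, and let $K_i$ be a minimal $k_i$-closed subset of $C_i$. Since $|C_{i+1}|\le1.8k_i$, the set $K_i$ is the only minimal $k_i$-closed subset of $C_{i+1}$. As $K_{i+1}\subset C_{i+1}$ is $k_i$-closed, $K_i$ is also the only minimal $k_i$-closed subset of $K_{i+1}$. Therefore $K_I$ determines $K_0$.

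At least $0.8k$ of the $k$ neighbors of $o$ lie in $K_0$, and by (F3) at most $1.2\gamma_Dk^2$ edges end in $K_0$. So at most $1.5\gamma_Dk\le|K_I|/2$ special nodes have a given $K_I$. For Lipschitz $\psi:\R^D\to[0,1]$ this yields
\[
\sum_{o\text{ special}}\psi(u_o)\le\frac12\sum_{i=0}^n\psi(u_i)+\sum_{i=0}^n\min\{1,\operatorname{Lip}(\psi)\Delta_i\},
\]
where $\Delta_i$ is the Euclidean diameter of the $2k_I$-neighborhood of $i$ in the $k_I$NN graph.

Draw $u_0$ from $\mu$, so that the nodes are exchangeable and a.s.\ distinct. Let $q_n(u)$ be the probability that node $0$ is special given $u_0=u$. Since $\Delta_0\to0$ in probability, $\int\psi q_n\,d\mu\le\frac12\int\psi\,d\mu+o(1)$. By Fatou's lemma and the arbitrariness of $\psi$, we get $\liminf q_n\le1/2$ a.e.\ along the given sequence. A union bound then gives $\sum_{i=0}^I(1-p_{k_i})\ge1/2$ at a.e.\ point of $E$, simultaneously for all admissible $k$.
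\end{proof}

\subsection*{Blow-ups}

Say that a pair $(\nu,v)$ \textit{realizes} $P$ if there are $n_j\to\infty$, points $v_j$, and maps $T_j$ of the form $T_{b_j,s_j}$ such that
\[
n_jT_j\mu\to\nu,\qquad T_jv_j\to v,\qquad P_{n_j}(v_j)\to P .
\]
The images under $T_j$ of the $n_j$ samples then converge in law to a Poisson process of intensity $\nu$. By a diagonal argument, the pairs that realize $P$ form a closed set.

Let $\M_P$ be the set of nonzero Radon measures $\nu$ such that $(\lambda\nu,v)$ realizes $P$ for \emph{every} $\lambda>0$ and \emph{every} $v\in\supp\nu$. This set is invariant under translations, dilations and positive multiples. It contains the nonzero limits of its members, because a point in the support of a limit is a limit of points in the supports. In particular it contains their tangent measures.

\begin{proposition}\label{prop:tangent}
For $\mu$-a.e.\ $u$ at which $P(u)=\lim_nP_n(u)$ exists, $\Tan(\mu,u)\subset\M_{P(u)}$. Moreover, $(\lambda\nu,0)$ realizes $P(u)$ for all $\nu\in\Tan(\mu,u)$ and $\lambda>0$.
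\end{proposition}
\begin{proof}
By the theorems of Egorov and Lusin and by (F1), we may assume that $u$ is a density point of a compact set $C\ni u$ on which $P_n\to P$ uniformly and $P$ is continuous. Let $\nu=\lim c_jT_{u,s_j}\mu$. Since $\mu(\{u\})=0$, we have $c_j\to\infty$. The same limit is obtained from $\mu|_C$, so every $v\in\supp\nu$ is the limit of $T_{u,s_j}v_j$ for some $v_j\in C$. Then $v_j\to u$, and with $n_j=\lceil\lambda c_j\rceil$ we get $P_{n_j}(v_j)\to P(u)$. For the last assertion take $v_j=u$.
\end{proof}

A measure is \textit{tie-free} if it has no atoms and gives no mass to any sphere centered in its support. A Poisson process with such an intensity, together with a root in the support, a.s.\ has no ties in any of its lists.

\begin{proposition}\label{prop:poisson}
\textup{(a)} If $P$ is nondegenerate, every $\nu\in\M_P$ has infinite mass and no atoms.

\textup{(b)} Suppose that $(\nu,v)$ realizes $P$ and $\nu$ has infinite mass. Then ties can be broken, possibly at random, so that the Poisson process of intensity $\nu$ with a root added at $v$ has profile $P$.
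\end{proposition}
\begin{proof}
(a) If $\nu$ is finite, normalize its mass to $1.1k$ and take a realizing sequence with $v\in\supp\nu$. Consider the event that, after applying $T_j$, the ball $B(v,M)$ contains more than $k$ and at most $1.2k$ nodes, and $B(v,4M)$ contains no others. These nodes form a $k$-closed set, so the root is $k$-confined. Letting $j\to\infty$ and then $M\to\infty$ gives
\[
p_k\ge\Pr\{k<1+\mathrm{Poisson}(1.1k)\le1.2k\}\longrightarrow1,
\]
a contradiction. If $\nu$ had an atom, blowing up at that atom would give a finite member of $\M_P$.

(b) Relabel the nodes so that $N_i(0)=i$, and let $z_i$ be their images under $T_j$. The point processes converge in law to an infinite, locally finite one. With probability close to one, a large fixed ball therefore contains the nodes $0,\dots,\max(i,l)$. Then $N_l(i)$ lies in a larger fixed ball about the root, and its label is at most the number of nodes there. Hence each $z_i$ and each $N_l(i)$ is tight.

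Pass to a subsequence along which the point process and all these variables converge jointly in law, and make the convergence almost sure by Skorokhod's theorem. In the limit, $(z_i)$ enumerates the rooted Poisson process. Each list $l\mapsto N_l(i)$ is injective and ordered by distance. It is also exhaustive, since the position of a given node in it is bounded by the number of nodes in a bounded ball. Every $h$-neighborhood depends on finitely many entries $N_l(i)$, so the limit has profile $P$.
\end{proof}

\subsection*{Rigidity}

In the next two propositions, $P$ is nondegenerate and $\nu\in\M_P$ is tie-free, with support $\Sigma$. For $x,y\in\Sigma$ put
\[
f_x(s)=\nu(B(x,s)),\qquad r(x,y)=f_x(|x-y|).
\]
Both functions are jointly continuous, and $r(x,y)>0$ unless $x=y$. A \textit{$j$-chain} is a sequence $y_0,\dots,y_j$ in $\Sigma$, repetitions allowed, and its \textit{cost} is $\max_ir(y_i,y_{i+1})$. Because $\nu$ has infinite mass, $j$-chains of bounded cost that start in a bounded set stay in a bounded set. So the least cost $r_j(x,z)$ of a $j$-chain from $x$ to $z$ is attained, and $r_j$ is continuous.

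\begin{proposition}\label{prop:scaling}
There are constants $\kappa\le1$ and $1=c_1\le c_2\le\cdots$ such that, for all $x\in\Sigma$ and $t>0$,
\begin{equation}\label{eq:scaling}
\nu\{y:\max(r(x,y),r(y,x))\le t\}=\kappa t,\qquad \nu\{z:r_j(x,z)\le t\}=c_jt .
\end{equation}
\end{proposition}
\begin{proof}
Write $F_x(t)=\nu\{r_j(x,\cdot)\le t\}$. Take the Poisson process of intensity $\lambda\nu$ rooted at $x$, with $\lambda=k/t$, and let $Z_k$ be the number of nodes in the $j$-neighborhood of the root. By Proposition \ref{prop:poisson}(b), the law of $Z_k$ does not depend on $(x,t)$.

Let $k\to\infty$. In probability, the points become dense in compact subsets of $\Sigma$. Since spheres are null, the rank of $y'$ in the list of $y$, divided by $\lambda$, approaches $r(y,y')$ uniformly on compact sets. Fix $t_-<t<t_+$. With probability tending to one, every node $z$ of the $j$-neighborhood then has $r_j(x,z)\le t_+$. Conversely, every node with $r_j(x,z)\le t_-$ belongs to it, as one sees by moving the interior points of an optimal chain to nearby nodes. Therefore, in probability,
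\[
F_x(t_-)/t-o(1)\le Z_k/k\le F_x(t_+)/t+o(1).
\]
Comparing with a second pair $(x',t')$ gives $F_x(t_-)/t\le F_{x'}(t'_+)/t'$. Let $t\downarrow t_-$ and $t'\uparrow t'_+$. Since $t_-$ and $t'_+$ are arbitrary, $F_x(t)/t$ is constant.

The same argument, applied to the number of neighbors of the root that have the root as a neighbor, gives the first identity. Finally, $c_1=1$ because $f_x$ is continuous.
\end{proof}

\begin{proposition}\label{prop:uniform}
The measure $\nu$ is uniformly distributed.
\end{proposition}
\begin{proof}
By (F1), fix $x_*\in\Sigma$ and $b>0$ with $f_{x_*}(s)\ge bs^D$ for $s\le1$.

\textit{Step 1: $r$ is symmetric.} Suppose $\kappa<1$, and choose $\theta>1$ with $\kappa\theta<1$. Given $x$ and $s$, apply \eqref{eq:scaling} with $t=\theta f_x(s)$. The first set in \eqref{eq:scaling} has less mass than $B(x,s)$, so some $y\in\Sigma\cap B(x,s)$ has $r(y,x)>t$. Thus $f_y(s)>\theta f_x(s)$. Iterating from $x_*$ with $s=1/i$ gives $\theta^{i-1}bi^{-D}\le f_{x_*}(1)$ for all $i$, which is impossible.

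Hence $\kappa=1=c_1$. Using all rational $t$ in \eqref{eq:scaling}, we get $r(y,x)\le r(x,y)$ for every $x$ and $\nu$-a.e.\ $y$, and then for all $y$ by continuity. So $r$ and all the $r_j$ are symmetric.

\textit{Step 2: if $c_j$ grows at most polynomially, then $\inf_jr_j(x,y)=0$ for all $x,y$.} Otherwise let $t>0$ be this infimum, and choose $i$ with $r_i(x,y)\le1.2t$. For every $j$, the sets $\{r_j(x,\cdot)\le0.9t\}$ and $\{r_j(y,\cdot)\le0.9t\}$ are disjoint and lie in $\{r_{j+i}(x,\cdot)\le1.2t\}$. Thus $c_{j+i}\ge1.5c_j$ for all $j$, which is exponential growth.

\textit{Step 3: each $f_x$ is strictly increasing.} Otherwise some compact set $C=\Sigma\cap B(x,s)$ is at distance $\delta>0$ from the rest of $\Sigma$. No chain of cost less than $\min_{y\in C}f_y(\delta)$ can leave $C$. So the $c_j$ are bounded, and $\inf_jr_j(x,z)>0$ for $z\notin C$. This contradicts Step 2.

We may now define $R_t(x)=f_x^{-1}(t)$, which is continuous and increasing in $t$. By symmetry, $r(x,y)=t$ implies $R_t(x)=|x-y|=R_t(y)$.

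\textit{Step 4: for all $x,z,j$, some $j$-chain from $x$ to $z$ has $r(y_i,y_{i+1})=r_j(x,z)$ for every $i$.} Fix a countable base of open subsets $O$ of $\Sigma$. Let $\Lambda_x$ be the countable set of numbers $\inf_Or_i(x,\cdot)$, over all basic $O$ and all $i\ge1$. Each of these numbers is a Borel function of $x$. By \eqref{eq:scaling}, the level sets of $r_j(x,\cdot)$ are null. Fubini's theorem and symmetry show that
\[
t:=r_j(x,z)\notin\Lambda_x\cup\Lambda_z\cup\{0\}\qquad\text{for $\nu\otimes\nu$-a.e.\ }(x,z).
\]
Take such a pair and an optimal chain, and suppose that $r(y_i,y_{i+1})<t$ for some $i$. Choose basic sets $O\ni y_i$ and $O'\ni y_{i+1}$ with $r<t$ on $O\times O'$. If $i\ge1$, then $\inf_Or_i(x,\cdot)$ is at most $t$ and differs from $t$. So an $i$-chain of cost less than $t$ joins $x$ to $O$. For $i=0$ this is trivial. Likewise, a $(j-i-1)$-chain of cost less than $t$ joins $O'$ to $z$. Concatenating gives $r_j(x,z)<t$, a contradiction.

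The claim thus holds for a dense set of pairs. It extends to all pairs by compactness and continuity. With Step 3 it yields
\begin{equation}\label{eq:chain}
r_j(x,z)=t\quad\Longrightarrow\quad R_t(x)=R_t(z)\ \text{ and }\ |x-z|\le jR_t(x).
\end{equation}

\textit{Step 5: $c_j\le j^D$.} By \eqref{eq:chain}, $\{r_j(x,\cdot)\le f_x(s)\}\subset B(x,js)$, so $c_jf_x(s)\le f_x(js)$. Iterating gives $c_j^i\,bj^{-iD}\le f_{x_*}(1)$ for all $i$, which proves the bound.

\textit{Step 6: $R_t$ is constant.} Let $r(x,y)<t<t'$. By Step 5 there is a $j$ with $c_{j+1}t<c_jt'$. By \eqref{eq:scaling}, some $z$ satisfies
\[
\sigma:=r_{j+1}(x,z)>t,\qquad \sigma':=r_j(y,z)\le t' .
\]
Since $\sigma\le\max(r(x,y),\sigma')$, we have $\sigma\le\sigma'$. Two applications of \eqref{eq:chain} give
\[
R_t(x)\le R_\sigma(x)=R_\sigma(z)\le R_{\sigma'}(z)=R_{\sigma'}(y)\le R_{t'}(y).
\]
Letting $t'\downarrow t$ and exchanging $x$ and $y$, we find that $R_t(x)=R_t(y)$ whenever $r(x,y)<t$. By Steps 2 and 5, any two points are joined by a chain of cost less than $t$. So $R_t$ is constant for every $t$, and $f_x$ does not depend on $x$.
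\end{proof}

\begin{proposition}\label{prop:flat}
Let $P$ be nondegenerate. Let $\mathcal N\subset\M_P$ be nonempty and contain $\Tan(\nu,x)$ for all $\nu\in\mathcal N$ and $x\in\supp\nu$. Then $\mathcal N$ contains an $m$-flat measure for some $m\ge1$, and $P=P^m$.
\end{proposition}
\begin{proof}
Choose $\nu\in\mathcal N$ so that the affine hull $H$ of its support $\Sigma$ has the least possible dimension $m$. By Proposition \ref{prop:poisson}(a), $\nu$ has no atoms and $m\ge1$.

Every $C^1$ hypersurface of $H$ is $\nu$-null. Otherwise (F1) and (F2) would give a density point of the hypersurface at which $\nu$ has a tangent measure. That measure would belong to $\mathcal N$ and be supported in an $(m-1)$-plane. In particular $\nu$ is tie-free, so it is uniformly distributed by Proposition \ref{prop:uniform}. Covering large balls by unit balls shows that it has polynomial growth.

For $a>0$, the function $\Psi_a(x)=\int e^{-a|x-z|^2}d\nu(z)$ is therefore real analytic on $H$ and constant on $\Sigma$. Suppose it is not constant on $H$, and let $\beta$ be its value on $\Sigma$. At each point of $\Sigma$, some partial derivative of $\Psi_a-\beta$, possibly of order zero, vanishes and has nonzero gradient. Then $\Sigma$ is covered by countably many smooth hypersurfaces, which is impossible.

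So every $\Psi_a$ is constant on $H$. As $a\to\infty$, the measures $(a/\pi)^{m/2}\Psi_a(x)\,dx$ on $H$ converge to $\nu$. Hence $\nu$ is a multiple of Lebesgue measure on $H$, and its tangent measures are $m$-flat. Proposition \ref{prop:poisson}(b) gives $P=P^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
At every point where GNNs are transferable, $P(u)=\lim P_n(u)$ exists by Proposition \ref{prop:profile}(b). At almost every such point, Propositions \ref{prop:nondeg} and \ref{prop:tangent} and (F2) show that Proposition \ref{prop:flat} applies to $\mathcal N=\Tan(\mu,u)$. This gives an $m$-flat tangent measure and $P(u)=P^m$. Proposition \ref{prop:profile}(a) completes the proof.
\end{proof}

\section*{Proof of Theorem \ref{thm:transfer}}

\begin{proof}[Proof of part \textup{(a)}]
A model measure $\nu$ of dimension $m$ is the image of a multiple of Lebesgue measure under a map $\phi:\R^m\to\R^D$ with $|\phi(p)-\phi(q)|=g(|p-q|)$, where $g$ is a homeomorphism of $[0,\infty)$. So $\nu$ is infinite, tie-free and uniformly distributed, and its Poisson process, rooted in the support, has profile $P^m$. If $0\in\supp\nu$, then $s^{-m}\nu(B(0,s))$ has a positive finite limit as $s\to0$. A packing argument also gives $\nu(B(0,2s))\le5^D\nu(B(0,s))$.

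Let $V(s)=\mu(B(u,s))$ and $Q=5^D+1$. Call $s$ \textit{bad} if $V(2s)>QV(s)$. We claim that small radii are not bad. Suppose otherwise, and let $s_j\to0$ be scales that produce a tangent measure. For each fixed $M$, the interval $[s_j/M,s_j]$ contains no bad radius when $j$ is large. Let $\sigma_j\le s_j$ be a bad radius exceeding half the supremum of the bad radii in $(0,s_j]$. Then $s_j/\sigma_j\to\infty$, and $[2\sigma_j,s_j]$ contains no bad radius. Hence the measures $T_{u,\sigma_j}\mu/V(2\sigma_j)$ are bounded on every ball. A limit point is a tangent measure with $\nu(B(0,2))\ge1$ and $\nu(B^\circ(0,1))\le1/Q$, a contradiction.

Put $s_n=\inf\{s:V(s)\ge1/n\}$. By the claim, $nV(Ms_n)$ is bounded for each $M$, while $nV(s_n)\ge1$. Every sequence of sizes thus has a subsequence along which $nT_{u,s_n}\mu$ tends to a tangent measure $\nu$ and $P_n(u)$ tends to some $P$. Then $(\nu,0)$ realizes $P$, so $P=P^m$ by Proposition \ref{prop:poisson}(b). Therefore $P_n(u)\to P^m$, and Proposition \ref{prop:profile}(a) gives transferability.

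For \eqref{eq:dim}, fix $\varepsilon>0$. There is an $I$ such that every small $s$ admits an integer $1\le i\le I$ with
\[
2^{-(m+\varepsilon)i}<V(2^{-i}s)/V(s)<2^{-(m-\varepsilon)i}.
\]
Indeed, a sequence $s_j\to0$ for which all $i\le j$ fail would have a subsequence producing a model tangent measure, and for that measure every large $i$ works. Iterating the inequality and letting $\varepsilon\to0$ proves \eqref{eq:dim}.
\end{proof}

\begin{proposition}\label{prop:model}
Let the graphs be rank-weighted. If $\nu\in\M_{P^m}$ has infinite mass and no atoms, then it is a model measure of dimension $m$.
\end{proposition}
\begin{proof}
Let $\Sigma=\supp\nu$, fix $v\in\Sigma$, and let $v_m$ be the volume of the unit ball in $\R^m$.

\textit{Step 1: a parametrization.} Label the nodes of a rooted configuration so that $N_i(0)=i$. Since the weights are distinct, the events $N_l(i)=i'$ with $l,i,i'\le k$ can be read from the $2$-neighborhood of the root in the $k$NN graph. So the profile determines the law of the array $(N_l(i))$. By Proposition \ref{prop:poisson}(b), for each $\lambda$ we can couple two rooted Poisson processes so that they have the same array. One is $(p_i)$ in $\R^m$, of intensity $\lambda$, with $p_0=0$. The other is $(z_i)$ in $\Sigma$, of intensity $\lambda\nu$, with $z_0=v$.

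Let $\lambda\to\infty$ along the integers. By the law of large numbers, we can select outcomes whose counting measures, divided by $\lambda$, converge to Lebesgue measure and to $\nu$. Pass to a subsequence along which the sets $\{(p_i,z_i):i\ge0\}$ converge, in the sense of Kuratowski, to a set $\Gamma\subset\R^m\times\Sigma$. For indices $i=i(\lambda)$, boundedness of $p_i$, of $i/\lambda$ and of $z_i$ are equivalent. Hence $\Gamma$ projects onto both factors.

The rank of one node in the list of another lies between the numbers of nodes in the corresponding open and closed balls. The ranks agree in the two processes, so for $(p,x),(q,y)\in\Gamma$,
\begin{equation}\label{eq:sandwich}
\nu(B^\circ(x,|x-y|))\le v_m|p-q|^m\le\nu(B(x,|x-y|)).
\end{equation}
The left inequality shows that $\Gamma$ is the graph of a continuous map $\phi$ from $\R^m$ onto $\Sigma$. The right one shows that $\phi$ is injective.

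\textit{Step 2: distances in $\Sigma$ depend only on distances in $\R^m$.} By \eqref{eq:sandwich}, $|p-q|<|p-q'|$ implies $|\phi(p)-\phi(q)|\le|\phi(p)-\phi(q')|$. By continuity we can write $|\phi(p)-\phi(q)|=g(p,|p-q|)$, with $g(p,\cdot)$ continuous and nondecreasing. Note that $g(p,\tau)=g(q,\tau)$ when $|p-q|=\tau$.

Now take any $p\ne q$ and $\tau>0$. Put $e=(p-q)/|p-q|$ and $\tau_j=\tau+|p-q|/j$. The point $w=p+j\tau e=q+j\tau_je$ is reached from $p$ by steps of length $\tau$ and from $q$ by steps of length $\tau_j$. So
\[
g(p,\tau)=g(w,\tau)\le g(w,\tau_j)=g(q,\tau_j).
\]
Letting $j\to\infty$ and exchanging $p$ and $q$ shows that $g(p,\tau)=g(\tau)$ does not depend on $p$.

\textit{Step 3: classification.} By Step 2, each isometry of $\R^m$ induces through $\phi$ an isometry of $\Sigma$, which extends uniquely to its affine hull. This is a continuous group homomorphism.

If $m=1$, then $\phi$ is an orbit of a one-parameter group of Euclidean isometries, so it is congruent to a curve of the form \eqref{eq:helix}. We may take $b_0>0$ because $\Sigma$ is unbounded. The function $g^2$ is analytic, nondecreasing and nonconstant, hence strictly increasing. So $\Sigma$ is a helix.

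Let $m\ge2$. The linear parts of the isometries induced by translations commute. They are therefore simultaneously diagonalizable over $\mathbb C$, with eigenvalues $e^{\mathrm i\langle\omega,p\rangle}$ for finitely many $\omega\in\R^m$. Conjugation by the induced rotations shows that this finite set is rotation invariant, so it equals $\{0\}$. Thus translations induce translations, and $\phi$ is affine. By Step 2 it is a similarity onto an $m$-plane.

In both cases $g$ is a homeomorphism of $[0,\infty)$, and \eqref{eq:sandwich} gives $\nu(B(x,g(\tau)))=v_m\tau^m$ for all $x\in\Sigma$. By (F4), $\nu$ is the image of Lebesgue measure under $\phi$.
\end{proof}

\begin{proof}[Proof of part \textup{(b)}]
By the proof of Theorem \ref{thm:limit}, at almost every point $u$ of transferability the limit profile is nondegenerate, equals some $P^m$, and satisfies $\emptyset\ne\Tan(\mu,u)\subset\M_{P^m}$. By Propositions \ref{prop:poisson}(a) and \ref{prop:model}, every $\nu\in\Tan(\mu,u)$ is a model measure of dimension $m$.

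It remains to show that $0\in\supp\nu$. By Proposition \ref{prop:tangent}, $(\lambda\nu,0)$ realizes $P^m$ for every $\lambda$. As $\lambda\to\infty$, the Poisson points become dense in compact subsets of $\supp\nu$. If $0\notin\supp\nu$, the probability that the root is the nearest neighbor of its nearest neighbor would therefore tend to zero. By Proposition \ref{prop:poisson}(b), this probability equals its value under $P^m$, which is positive.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:manifold}]
If GNNs are transferable a.e., Theorem \ref{thm:transfer} shows that $\mu$ is rank-flat a.e., and \eqref{eq:dim} and \eqref{eq:density} give $m=\alpha$. So $\alpha\ge2$ is an integer, all tangent measures are $\alpha$-flat, and (F5) applies. Conversely, if $\alpha$ is an integer and $\mu$ is carried by countably many $\alpha$-dimensional $C^1$ submanifolds, then $\mu$ is rank-flat a.e.\ by (F2) and (F5). Theorem \ref{thm:transfer}(a) gives transferability.
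\end{proof}

\section*{Proof of Theorem \ref{thm:l2}}

\begin{proof}
By Proposition \ref{prop:profile}(b), every entry of $P_n$ is Cauchy in $L_2(\mu)$. Hence $\int d(P_n,P)\,d\mu\to0$ for some Borel map $P$. For rational $\lambda>0$ and integer $Q\ge1$, put
\[
\beta_n^{\lambda,Q}(u)=n\int\mathbf 1\big\{\mu(B(u,|u-z|))\le Q/n\big\}\,d\big(P_{\lceil\lambda n\rceil}(z),P(z)\big)\,d\mu(z).
\]
By Fubini's theorem and (F3), $\int\beta_n^{\lambda,Q}d\mu\le\gamma_DQ\int d(P_{\lceil\lambda n\rceil},P)\,d\mu\to0$. Choose a sequence of sizes along which, for a.e.\ $u$, we have $P_n(u)\to P(u)$ and $\beta_n^{\lambda,Q}(u)\to0$ for all $\lambda$ and $Q$. Almost every $u$ also satisfies the doubling assumption and (F2), has $P(u)$ nondegenerate by Proposition \ref{prop:nondeg}, and is a density point of a compact set $C\ni u$ on which $P$ is continuous. Fix such a point.

Let $s_n=\inf\{s:\mu(B(u,s))\ge1/n\}$. By doubling, $n\mu(B(u,Ms_n))$ is bounded for each $M$. So $nT_{u,s_n}\mu$ tends to some $\nu\in\Tan(\mu,u)$ along a further subsequence, and for each $M$
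\[
n\int_{B(u,Ms_n)}\Big[d\big(P_{\lceil\lambda n\rceil}(z),P(z)\big)+\mathbf 1\{z\notin C\}\Big]\,d\mu(z)\longrightarrow0 .
\]
For $v\in\supp\nu$ we can therefore choose $v_n\in C$ with $T_{u,s_n}v_n\to v$ and $P_{\lceil\lambda n\rceil}(v_n)\to P(u)$. Thus $(\lambda\nu,v)$ realizes $P(u)$ for rational $\lambda$, and for all $\lambda>0$ by closedness.

It follows that $\mathcal N=\Tan(\mu,u)\cap\M_{P(u)}$ is nonempty. Proposition \ref{prop:flat} gives an $m(u)$-flat tangent measure and $P(u)=P^{m(u)}$. By Proposition \ref{prop:profile}(a), $Y_n(u)\to\E\,y^{(m(u))}(u)$ a.e.\ along the chosen sequence, which identifies the $L_2$ limit.
\end{proof}

\end{document}
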